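# Programming by Rewards with Many Calls per Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programming by rewards (PBR) synthesizes a subroutine from black-box scores of the software that contains it. Its theory assumes that each score answers one call of the subroutine. In its applications, one run of the software makes many calls and returns one number. We determine how the number of runs grows with the number $k$ of calls per run, for noisy concave Lipschitz rewards.

For if-then-else programs with $s\le k$ linear tests on a fixed number $p$ of features, reaching a small constant accuracy on a worst-case benchmark takes $\tilde\Theta\big(s\cdot\min\{k,\ s\,k^{1-1/p}\}\big)$ runs. A single test on two features already takes $\tilde\Theta(\sqrt k)$. Linear programs with $m$ outputs behave differently, even with unlimited features. Accuracy $\epsilon$ takes $\Theta(km^2/\epsilon^4)$ runs when $k\le\epsilon^{-2}$, and $\Theta((m+\log k)^2/\epsilon^6)$ runs when $k\ge\epsilon^{-3}$. For an arbitrary finite language, the cost is governed by the approximate factorization norm of its program–input matrix.

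## 1 Introduction

Suppose a developer wants to tune a heuristic that decides how much preprocessing a file should receive. She runs the system on a benchmark of files, so the heuristic is called once per file. At the end she reads off one number, such as the mean or the worst latency. That number does not say which decisions were good. How many times must she run the benchmark?

This is essentially the running example of Natarajan et al. [1], who introduced PBR. Their main case study is similar, since each reward covers about 740 synthesis tasks. Their thesis is that the synthesizer knows the code of the decision function, so the cost of learning should depend on the number $m$ of values it returns and not on its number of parameters. Their analysis, however, has one call per reward. We ask what becomes of the thesis when there are $k$ calls.

Existing work suggests three approaches.

1. **Perturb every decision.** Regard a run as one call with $km$ outputs and use the chain rule [1, 3]. The resulting bounds grow polynomially in $k$. Matching bounds are known for $k=m=1$ [2].
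2. **Ignore the program.** On a fixed benchmark, optimize the $km$ decisions directly. Recent bandit algorithms need $\tilde O((km)^3/\epsilon^2)$ runs [6], and generic methods cannot be better than quadratic in the dimension [7].
3. **Relax the branches.** Replace the program by a differentiable model and follow estimated gradients [1, 4]. This works well in experiments, but [1] leaves its sample complexity open.

We instead correlate the perturbations of the $k$ calls, in a way determined by the language and the inputs. The contributions are as follows.

1. For any finite language, we bound the number of runs above and below by a squared approximate factorization norm (Theorem 1).
2. For if-then-else programs, we find the joint dependence on program size and number of calls, up to logarithms (Theorems 3 and 4).
3. For linear programs, we find the dimension-free sample complexity. The bounds match up to constants outside the window $\epsilon^{-2}<k<\epsilon^{-3}$, and up to $\log^2(1/\epsilon)$ inside it (Theorems 2 and 5).
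4. Our if-then-else learner returns a larger program than those it competes with. We show that allowing no increase in size raises the cost from $\tilde O(s^2)$ runs to $2^{\Omega(s)}$ (Theorem 6).

**Paper Organization.** Section 2 defines the problem, and Section 3 relates it to matrix factorization. Section 4 gives algorithms for each language, and Section 5 gives lower bounds. Section 6 discusses related work and Section 7 concludes. Proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Languages for decision functions

Inputs lie in the Euclidean unit ball of $\mathbb R^p$. We use the languages of [1], with bounds on size and norm.

**Definition 1 (Language $\mathrm{Imp}_s$).** A program sets $o=0$, executes a statement $S$, and returns $o$, where
$$S::=\ \textbf{skip}\ \mid\ o=E\ \mid\ \textbf{if } (E>0) \textbf{ then } S_1\textbf{ else } S_2\ \mid\ S_1;S_2,\qquad E::=\langle\theta,x\rangle+\theta_0 .$$
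The statement has at most $s$ conditionals and at most $s+1$ assignments. Assigned expressions satisfy $\|\theta\|_2+|\theta_0|\le1$. Tests are unrestricted.

The grammar of [1] has no **skip**, but its examples use empty branches, and an assignment to an unused variable has the same effect. The language $\mathrm{Imp}_s$ contains the decision trees with $s$ internal nodes and such expressions at the leaves.

**Definition 2 (Languages Linear and Const).** Linear consists of the maps $x\mapsto Wx$ with $W\in\mathbb R^{m\times p}$ and $\|W\|_F\le1$. Const consists of the constant maps into the unit ball of $\mathbb R^m$.

### 2.2 PBR with many calls

The decisions made in one run form an array $A=(a_1,\dots,a_k)\in(\mathbb R^m)^k$. Put $\|A\|=\max_i\|a_i\|_2$. A *reward* is a concave function $r$ of the array such that
$$|r(0)|\le1,\qquad |r(A)-r(A')|\le\|A-A'\| .$$
Thus, moving every decision by at most $\epsilon$ moves the reward by at most $\epsilon$. Weighted averages and minima of per-call rewards both qualify.

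**Definition 3 (PBR with $k$ calls).** Input tuples $X_t=(x_{t,1},\dots,x_{t,k})$ and rewards $r_t$ are fixed in advance for $t=1,\dots,T$. In run $t$ the learner sees $X_t$, chooses any array $A_t$, and observes
$$y_t=r_t(A_t)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. Write $f(X_t)$ for the array of outputs of $f$. The regret against a language $\mathcal F$ is
$$R_T=\sup_{f\in\mathcal F}\frac1T\,\mathbb E\sum_{t=1}^T\big[r_t(f(X_t))-r_t(A_t)\big].$$

The *sample complexity* $\mathsf S(\mathcal F,\epsilon)$ is the least $T$ for which some learner guarantees $R_T\le\epsilon$. For Linear we take the supremum over $p$. We write $\mathsf S_X(\mathcal F,\epsilon)$ when every run uses the same known *benchmark* $X=(x_1,\dots,x_k)$.

Throughout, $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$.

## 3 Equivalence to Matrix Factorization

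Let $m=1$. A finite language and a benchmark define the matrix $M_{fi}=f(x_i)$. Its factorization norm $\gamma_2(M)$ is the least $\Gamma$ for which there are vectors with
$$M_{fi}=\langle w_f,\phi_i\rangle,\qquad \|w_f\|_2\le\Gamma,\qquad\|\phi_i\|_2\le1 .$$
In other words, $\Gamma$ is the weight norm needed to rewrite every program as a linear function of common features. Let $\gamma_2^\alpha(M)$ be the minimum of $\gamma_2(M')$ over all $M'$ within $\alpha$ of $M$ in every entry.

**Theorem 1.** *For every finite language $\mathcal F$ with values in $[-1,1]$ and every benchmark $X$,*
$$\frac{\gamma_2^{10\epsilon}(M)^2}{648}\ \le\ \mathsf S_X(\mathcal F,\epsilon)\ \le\ C\,\big(1+\gamma_2^{\epsilon/2}(M)\big)^2\ \frac{\log(2k)\,\log(2|\mathcal F|)}{\epsilon^4}.$$
*The upper bound also holds for $\mathsf S(\mathcal F,\epsilon)$, with the norm replaced by its supremum over all $k$-tuples of inputs.*

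The two sides differ by the description length $\log(2|\mathcal F|)$, a factor $\log(2k)$, and the dependence on accuracy.

### 3.1 Learning overview

The learner keeps a distribution over *experts* $e$, starting from a prior $\mu$. In run $t$, call $i$ has a feature vector $\phi_{t,i}\in\mathbb R^D$ of norm at most 1. Expert $e$ proposes a matrix $V_t(e)\in\mathbb R^{m\times D}$ with $\|V_t(e)\|_F\le\Gamma$, where $\Gamma\ge1$. Features and proposals depend only on $X_1,\dots,X_t$. We write $W\Phi_t$ for the array $(W\phi_{t,i})_{i\le k}$.

**Algorithm 1** (parameters $R,\delta,\eta$). Set $\mu_1=\mu$. For $t=1,\dots,T$:

1. Compute $\tilde W_t=\int V_t\,d\mu_t$.
2. If $\|\tilde W_t\|_F\le R$, set $N_t=0$ and $W_t=\tilde W_t$. Otherwise set $N_t=\tilde W_t/\|\tilde W_t\|_F$ and $W_t=RN_t$.
3. Draw an $m\times D$ standard Gaussian matrix $U_t$. Play $A_t=(W_t+\delta U_t)\Phi_t$ and observe $y_t$.
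4. Set $\mu_{t+1}(de)\propto\exp\big(\eta\,\langle y_tU_t/\delta-N_t,\ V_t(e)\rangle\big)\,\mu_t(de)$.

**Lemma 1.** *Suppose that $\|W_t\Phi_t\|\le2$ always holds, and that*
$$T\ge C\,\Gamma^2(m+\log k)\,\Lambda/\epsilon^4 .$$
*Then $\delta$ and $\eta$ can be chosen so that the following holds. Let $Q$ be any distribution on experts with $\mathrm{KL}(Q\|\mu)\le\Lambda$ whose means $V_t^Q=\int V_t\,dQ$ satisfy $\|V_t^Q\|_F\le R$. Then*
$$\frac1T\,\mathbb E\sum_t\big[r_t(V_t^Q\Phi_t)-r_t(A_t)\big]\le\epsilon .$$
*The same bound holds with $W_t\Phi_t$ in place of $A_t$.*

## 4 Learning Algorithms

### 4.1 Intuition behind the algorithms

Perturbing the calls independently corresponds to the trivial factorization $\phi_i=e_i$, for which $\Gamma^2$ can be as large as $k$. This is wasteful when most programs treat two calls alike. A better factorization gives such calls nearly the same perturbation. Exploration is then spent on the directions in which programs differ.

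### 4.2 Learning constants ($f\in$ Const)

A constant program gives every call the same decision $a$, and $a\mapsto r_t(a,\dots,a)$ is a one-call reward. So the one-call bounds of [5] apply for every $k$.

### 4.3 Learning linear models ($f\in$ Linear)

**Theorem 2.** *For all $m$ and $k$,*
$$\mathsf S(\mathrm{Linear},\epsilon)\le C\min\Big\{\frac{km^2}{\epsilon^4},\ \frac{(m+\log(k/\epsilon))^2}{\epsilon^6}\Big\}.$$

The first bound comes from perturbing each call independently. The second comes from Algorithm 1 with $\phi_{t,i}=x_{t,i}$. Each run then executes a single linear map, chosen before the inputs of that run are seen.

This perturbs all $mp$ weights, which ordinarily costs a power of $p$. We avoid that cost by taking as experts only rank-one matrices built from inputs seen in earlier runs. The distribution $\mu_t$ is then a mixture of $kT$ von Mises–Fisher distributions, so computing its mean reduces to $O(kT)$ one-dimensional integrals.

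### 4.4 Learning if-then-else programs ($f\in\mathrm{Imp}_s$)

We order the calls so that no linear test changes its outcome often along the order. Each dyadic interval of the order then gets its own random affine perturbation.

**Lemma 2.** *On any $k$ inputs in the unit ball of $\mathbb R^p$, the matrix of any finite subset of $\mathrm{Imp}_s$ satisfies*
$$\gamma_2(M)^2\le\min\{k,\ C_p\,s\,k^{1-1/p}\log^2(2k)\}.$$
*For decision trees in $\mathrm{Imp}_s$ whose tests each read one feature, $\gamma_2(M)^2\le C_p\,s\log^{2p}(2k)$.*

**Theorem 3.** *For every benchmark $X$,*
$$\mathsf S_X(\mathrm{Imp}_s,\epsilon)\le C_p\ s\,\min\{k,\ s\,k^{1-1/p}\}\ \frac{\log^4(2k/\epsilon)}{\epsilon^4}.$$
*For decision trees whose tests each read one feature, $C_p\,s^2\log^{2p+2}(2k/\epsilon)/\epsilon^4$ runs suffice.*

Here $s$ is the size of the program text. The program is never expanded into a tree. The learner enumerates $(2k/\epsilon)^{O(sp)}$ programs, so it runs in polynomial time only for fixed $s$ and $p$.

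### 4.5 Returning a program

Suppose the benchmark and the reward are fixed. After the learner of Theorem 3 stops, draw $n=\lceil2\log(2k)/\epsilon^2\rceil$ programs from $\frac1T\sum_t\mu_t$ and average them.

By Hoeffding's inequality, this average is within $\epsilon$ of $\frac1T\sum_tW_t\Phi_t$ in expected norm. By concavity and the last sentence of Lemma 1, its expected reward is at least that of the best program in $\mathrm{Imp}_s$ minus $2\epsilon$. The $ns$ tests have $O_p((ns)^p)$ possible joint outcomes, so the average can also be written as one decision tree of that size.

## 5 Lower Bounds

We now ask three questions about whether these algorithms can be improved. All lower bounds allow the learner to play arbitrary arrays.

### 5.1 Must branching programs pay for the number of calls?

They must, and Theorem 3 has the right dependence on both $s$ and $k$.

**Theorem 4.** *Let $k\ge2p$, $1\le s\le k$ and $\epsilon\le2^{-p-3}$. There is a benchmark $X$ with*
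$$\mathsf S_X(\mathrm{Imp}_s,\epsilon)\ge c_p\ s\,\min\{k,\ s\,k^{1-1/p}\}\,/\,\epsilon^2 .$$
*This holds even when the reward is the same in every run.*

The hard reward is sensitive to the calls that lie close to some hidden hyperplanes. No fixed array reveals much about these hyperplanes. The next lemma turns this into a lower bound, and it is also used for Theorem 1.

**Lemma 3.** *Let $m=1$ and let $\mathcal F$ have values in $[-1,1]$. Let $H_1,\dots,H_J$ be independent random vectors in $\mathbb R^k$, and put $\bar H=\frac1J\sum_jH_j$. Suppose that $b\ge5\epsilon$, that $\mathbb E\sup_{f\in\mathcal F}\langle\bar H,f(X)\rangle\ge b$, and that for all $j$ and $A$,*
$$\|H_j\|_1\le1,\qquad\|\mathbb EH_j\|_1\le b/12,\qquad\mathbb E\langle H_j,A\rangle^2\le\nu\|A\|^2 .$$
*Then $\mathsf S_X(\mathcal F,\epsilon)\ge J^2b^4/(8100\,\nu\epsilon^2)$, even when the reward is the same in every run.*

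### 5.2 Are both regimes for linear programs real?

**Theorem 5.** *For $\epsilon\le1/100$ and all $m,k$,*
$$\mathsf S(\mathrm{Linear},\epsilon)\ge c\,\min\{k,\epsilon^{-2}\}\ \frac{(m+\log(1+k\epsilon^2))^2}{\epsilon^4}.$$

If $k\ge\epsilon^{-3}$, then $k\epsilon^2\ge k^{1/3}$ and $k/\epsilon\le k^{4/3}$. Theorems 2 and 5 therefore give
$$\mathsf S(\mathrm{Linear},\epsilon)=\begin{cases}\Theta\big(km^2/\epsilon^4\big),&k\le\epsilon^{-2},\\ \Theta\big((m+\log k)^2/\epsilon^6\big),&k\ge\epsilon^{-3}.\end{cases}$$
In the second regime, the lower bound uses one benchmark and one reward.

### 5.3 Can the returned program be kept small?

**Theorem 6.** *Let $p=1$ and $k=48s$. There is a benchmark with the following property. Take any procedure that makes $T$ noiseless reward queries and returns a program in $\mathrm{Imp}_s$. For some reward, the probability that its output is less than $1/64$ below the best program in $\mathrm{Imp}_s$ is at most $(T+1)2^{-s}$.*

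On the same benchmark, Section 4.5 reaches any constant accuracy with $\tilde O(s^2)$ noisy runs and a program of size $O(s\log(2s))$.

## 6 Related Work

**Structured bandit feedback.** Saha et al. [2] treat $k=m=1$ and prove the dimension-free rate $\Theta(\epsilon^{-4})$, which is one case of Theorems 2 and 5. Vemula et al. [3] compare exploration in action space and in parameter space. For multi-step control they give upper bounds for reaching stationary points, which grow with the horizon in one case and with the number of parameters in the other. Cohen et al. [11] study aggregate feedback in tabular Markov decision processes.

**Bandit convex optimization.** The one-point gradient estimate is due to Flaxman et al. [5], and we use its Gaussian form [20]. See [6, 8] for recent bounds in terms of the dimension. Wang et al. [10] obtain logarithmic dependence on the dimension under sparsity assumptions. The rate $\epsilon^{-6}$ also appears in [5], for non-Lipschitz losses, where He and Zhang [9] have shown it to be avoidable. In our setting it is optimal.

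**Factorization norms and privacy.** The closest work to Theorem 1 is by Edmonds, Nikolov and Ullman [12]. They characterize non-interactive locally private learning by the approximate $\gamma_2$ norm of Linial and Shraibman [13]. We borrow their way of turning a dual solution into a hard family. Our learner is adaptive, and it faces nonlinear rewards that may change between runs. Noise on dyadic intervals comes from [15]. The exponent $1-1/p$ appears in private halfspace counting [14].

**Geometric discrepancy.** Lemma 2 uses the spanning paths of Chazelle and Welzl [16]. The single-hyperplane estimate (4) in the proof of Theorem 4 is of a classical kind [17]. It uses finite differences as in [18], and related bounds for halfplanes appear in [19]. Obtaining the right dependence on $s$ requires superimposing many hyperplanes, which sequential composition makes possible.

**Online learning tools.** Indexing experts by the rounds in which a mistake-bounded learner updates is due to Ben-David, Pál and Shalev-Shwartz [21]. The correction $N_t$ is a form of the constraint reduction of Cutkosky and Orabona [22]. The proof of Theorem 5 uses the van Trees argument [23].

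## 7 Conclusion and Future Work

When one reward covers many calls, the value of knowing the code depends on the language. The cost of linear programs eventually grows only as $\log^2k$. In fixed dimension, trees with single-feature tests also have polylogarithmic cost in $k$. One test that combines two features makes the worst-case cost polynomial in $k$.

Several questions remain. Theorems 3 and 4 leave a gap between $\epsilon^{-4}$ and $\epsilon^{-2}$. Theorem 4 covers decision trees through its case $s=1$, but the sharp dependence on $s$ for trees may differ from that for programs. Finally, our inputs do not depend on earlier decisions in the same run, so control loops need a separate treatment.

## A Proofs

### A.1 Proof of Lemma 1

Let $\mathbb E_t$ denote expectation given the first $t-1$ runs. Put $\omega^2=m+\log k$ and $\delta=\epsilon/(4\omega)$. Each $U_t\phi_{t,i}$ is a centered Gaussian vector with covariance at most $I_m$, so
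$$\mathbb E\exp\big(\|U_t\Phi_t\|^2/4\big)\le k\,2^{m/2}\le e^{\omega^2}.$$
By Jensen's inequality,
$$\mathbb E\|U_t\Phi_t\|\le2\omega,\qquad \mathbb E\exp\big(\|U_t\Phi_t\|^2/(4\omega^2)\big)\le e. \tag{1}$$

*Linearization.* Let $\hat r_t(W)=\mathbb E_U\,r_t((W+\delta U)\Phi_t)$. This function is smooth, concave and 1-Lipschitz in the Frobenius norm. By (1) and concavity,
$$r_t(W\Phi_t)-\epsilon/2\le\hat r_t(W)\le r_t(W\Phi_t).$$
Since $\mathbb E_tr_t(A_t)=\hat r_t(W_t)$, the last sentence of the lemma follows from the main claim.

Differentiating the Gaussian density gives $G_t:=\nabla\hat r_t(W_t)=\mathbb E_t[y_tU_t/\delta]$, and $\|G_t\|_F\le1$. For every $V$ with $\|V\|_F\le R$ we have
$$\langle G_t,V-W_t\rangle\le\langle G_t-N_t,V-\tilde W_t\rangle .$$
This is an equality if $N_t=0$. Otherwise the right side minus the left side equals $\langle G_t,W_t-\tilde W_t\rangle+\langle N_t,\tilde W_t-V\rangle$. The first term is at least $-(\|\tilde W_t\|_F-R)$, and the second is at least $\|\tilde W_t\|_F-R$. Hence
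$$r_t(V_t^Q\Phi_t)-\mathbb E_tr_t(A_t)\le\epsilon/2+\langle G_t-N_t,\ V_t^Q-\tilde W_t\rangle. \tag{2}$$

*Exponential weights.* Let $Y_t(e)=\langle y_tU_t/\delta-N_t,V_t(e)\rangle$. We have $|y_t|\le3+\delta\|U_t\Phi_t\|+|\xi_t|$, so by (1) the conditional subgaussian norm of $y_t$ is $O(1)$. The variable $\langle U_t,V_t(e)\rangle$ is Gaussian with variance at most $\Gamma^2$, and $|\langle N_t,V_t(e)\rangle|\le\Gamma$.

A product of two subgaussian variables is subexponential, whether or not they are independent. So $\mathbb E_t\exp(|Y_t(e)|/K)\le2$ for $K=C_0\Gamma/\delta$, where $C_0\ge1$ is an absolute constant. For $\eta\le1/K$, expanding the exponential gives
$$\mathbb E_t\exp(\eta Y_t(e))\le1+\eta\,\mathbb E_tY_t(e)+\eta^2K^2 .$$
Let $Z_t=\int\exp(\eta\sum_{\tau\le t}Y_\tau)\,d\mu$. By Jensen's inequality,
$$\mathbb E_t\log(Z_t/Z_{t-1})\le\eta\langle G_t-N_t,\tilde W_t\rangle+\eta^2K^2 .$$
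The Gibbs variational inequality gives $\log Z_T\ge\eta\sum_t\int Y_t\,dQ-\Lambda$. Combining the two,
$$\mathbb E\sum_t\langle G_t-N_t,V_t^Q-\tilde W_t\rangle\le\Lambda/\eta+\eta K^2T .$$
Take $\eta=\epsilon/(4K^2)$. The right side is at most $\epsilon T/2$ once $T\ge16K^2\Lambda/\epsilon^2$, which is the hypothesis on $T$. Now sum (2) over $t$. ∎

### A.2 Proof of Lemma 3

Put $\lambda=5\epsilon/b\le1$ and use the random reward
$$r(A)=\frac\lambda2\min\{\langle\bar H,A\rangle,\ 3-2\|A\|\}.$$
It is concave and 1-Lipschitz, and $r(0)=0$. If $\|A\|\le1$, the first term attains the minimum, so $\mathbb E\sup_fr(f(X))\ge\lambda b/2$. If $\|A\|>3$, the second term attains it and is negative. Write $A^\circ=A\cdot\mathbf 1[\|A\|\le3]$. Then $r(A)\le\frac\lambda2\langle\bar H,A^\circ\rangle$ for all $A$.

Let $T\le J^2b^4/(8100\nu\epsilon^2)$, and fix $j$. Let $P$ be the joint law of $H_1,\dots,H_J$ and the interaction. Let $P_j$ be the corresponding law when $H_j$ is replaced by 0 in the reward. Under $P_j$, the interaction is independent of $H_j$. The two rewards differ at $A$ by at most $\frac\lambda{2J}|\langle H_j,A^\circ\rangle|$. The chain rule therefore gives
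$$\mathrm{KL}(P_j\|P)\le\frac T2\cdot\frac{\lambda^2}{4J^2}\cdot9\nu .$$
By Pinsker's inequality, the total variation distance is at most $3\lambda\sqrt{T\nu}/(4J)\le b/24$.

Since $\langle H_j,A_t^\circ\rangle\in[-3,3]$, for every $t\le T$ we get
$$\mathbb E_P\langle H_j,A_t^\circ\rangle\le3\|\mathbb EH_j\|_1+6\cdot b/24\le b/2 .$$
Averaging over $j$ gives $\mathbb E\,r(A_t)\le\lambda b/4$. So the regret, averaged over the random reward, is at least $\lambda b/4>\epsilon$. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Take the programs as experts, with the uniform prior. Factor an $\epsilon/2$-approximation of $M$ as $\langle w_f,\phi_i\rangle$, where $\|\phi_i\|_2\le1$ and $\|w_f\|_2\le\Gamma:=1+\gamma_2^{\epsilon/2}(M)$. Set $V_t(f)=w_f^\top$ and $R=\Gamma$.

Then $W_t=\tilde W_t$ and $\|W_t\Phi_t\|\le1+\epsilon/2$. Apply Lemma 1 with accuracy $\epsilon/2$ and with $Q$ a point mass. If the inputs change, use a new factorization in each run.

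*Lower bound.* Let $\Gamma=\gamma_2^{10\epsilon}(M)$. We may assume $\Gamma\ge17$, since otherwise the claimed bound is below 1. The entrywise ball of radius $10\epsilon$ around $M$ is disjoint from the open $\gamma_2$-ball of radius $\Gamma$. Separating them gives a matrix $B$ with $\sum_{f,i}|B_{fi}|=1$ and
$$\langle M,B\rangle\ge10\epsilon+\Gamma g,\qquad g:=\max_{\|w_f\|_2,\|\phi_i\|_2\le1}\ \sum_{f,i}B_{fi}\langle w_f,\phi_i\rangle .$$

The maximum defining $g$ is a strictly feasible semidefinite program. Its dual gives numbers $\lambda_f,\kappa_i\ge0$ with $\sum\lambda_f+\sum\kappa_i=g$ such that, for all real $z_f$ and $a_i$,
$$\sum_{f,i}B_{fi}z_fa_i\le\sum_f\lambda_fz_f^2+\sum_i\kappa_ia_i^2 .$$
If $\lambda_f=0$, the row $B_f$ vanishes and we discard it. Put $\bar\lambda_f=\lambda_f/\sum_{f'}\lambda_{f'}$. Optimizing over $z$ gives
$$\sum_f\frac{\langle B_f,A\rangle^2}{\bar\lambda_f}\le4\Big(\sum_f\lambda_f\Big)\Big(\sum_i\kappa_i\Big)\|A\|^2\le g^2\|A\|^2. \tag{3}$$

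Draw $f$ with probability $P_f=(\bar\lambda_f+\|B_f\|_1)/2$, and set $H=B_f/(2P_f)$. Then $\|H\|_1\le1$ and
$$b:=\mathbb E\langle H,f(X)\rangle=\langle M,B\rangle/2\ge5\epsilon .$$
Since $g\le2b/\Gamma$, (3) gives $\mathbb E\langle H,A\rangle^2\le\nu\|A\|^2$ with $\nu=2b^2/\Gamma^2$. In particular, $\|\mathbb EH\|_1\le\sqrt\nu\le b/12$. Lemma 3 with $J=1$ gives $\mathsf S_X\ge b^2\Gamma^2/(16200\epsilon^2)\ge\Gamma^2/648$. ∎

### A.4 Proof of Theorem 2

*First bound.* Let $z$ have density $h(z)\propto(1-\|z\|_2^2)_+^2$ on $\mathbb R^m$. Its score $\zeta(z)=-\nabla\log h(z)=4z/(1-\|z\|_2^2)$ has mean zero. Since $\|z\|_2^2$ has the $\mathrm{Beta}(m/2,3)$ law,
$$\mathbb E\|\zeta(z)\|_2^2=2m(m+4)\le10m^2 .$$

In run $t$, play $a_i=W_tx_{t,i}+\delta z_i$, with independent $z_i\sim h$ and $\delta=\epsilon/2$. Let $\hat r_t(W)$ be the expected reward of this play when $W_t=W$. It is concave and within $\delta$ of $r_t(WX_t)$. The density $h$ is $C^1$ with compact support, so
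$$\hat G_t=\frac{y_t}\delta\sum_i\zeta(z_i)\,x_{t,i}^\top$$
is an unbiased estimate of $\nabla\hat r_t(W_t)$.

If $\|W_t\|_F\le1$, then $\mathbb E[y_t^2\mid A_t]\le10$. Hence $\mathbb E\|\hat G_t\|_F^2\le G^2:=100km^2/\delta^2$. Projected stochastic gradient ascent on the unit ball, started at 0 with step $1/(G\sqrt T)$, has expected average regret at most $G/\sqrt T$ on the functions $\hat r_t$. Thus $R_T\le\delta+G/\sqrt T\le\epsilon$ for $T\ge1600km^2/\epsilon^4$.

*Second bound.* Run Algorithm 1 with $\phi_{t,i}=x_{t,i}$, $R=2$ and $\Gamma=2/\epsilon$. The experts are the triples $(\tau,i,v)\in[T]\times[k]\times S^{m-1}$, with the uniform prior. Their proposals are
$$V_t(\tau,i,v)=\Gamma\,v\,x_{\tau,i}^\top\ \mathbf 1[\tau<t].$$
Since $R=2$, we have $\|W_t\Phi_t\|\le2$.

Fix a comparator $W^*$. For the analysis, define a perceptron sequence starting from $P_1=0$. If some call $i_t$ in run $t$ has $\|(W^*-P_t)x_{t,i_t}\|_2>\epsilon$, let $v_t$ be the unit vector in the direction of $(W^*-P_t)x_{t,i_t}$ and put $P_{t+1}=P_t+\epsilon v_tx_{t,i_t}^\top$. Otherwise put $P_{t+1}=P_t$.

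Each update lowers $\|W^*-P_t\|_F^2$ by at least $2\epsilon^2-\epsilon^2$. So there are at most $\epsilon^{-2}$ updates, $\|W^*-P_t\|_F\le1$, and $\|P_t\|_F\le2$. It follows that
$$\sum_t\big[r_t(W^*X_t)-r_t(P_tX_t)\big]\le\epsilon T+\epsilon^{-2}.$$

We now write $P_t=V_t^Q$ for one fixed $Q$. Consider the cap $\{v'\in S^{m-1}:\|v'-v\|_2\le1\}$. It has measure at least $3^{-m}$, because $3^m$ such caps cover the sphere. Its mean is $\beta v$, where $\beta\in[1/2,1]$ depends only on $m$.

For each update time $\tau$, let $Q$ give mass $\epsilon/(\beta\Gamma)\le\epsilon^2$ to the uniform distribution on the triples $(\tau,i_\tau,v')$ with $v'$ in the cap around $v_\tau$. Spread the remaining mass according to $\mu$, whose mean proposal is zero. Then $V_t^Q=P_t$ for all $t$, and $dQ/d\mu\le3^mkT$.

Lemma 1 applies with $\Lambda=\log(3^mkT)$ for $T=\lceil C'(m+\log(k/\epsilon))^2/\epsilon^6\rceil$, if $C'$ is large enough. It gives $R_T\le3\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

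### A.5 Proof of Lemma 2

Taking $\phi_i=e_i$ and $w_f=f(X)$ gives $\gamma_2(M)^2\le k$.

For the other bound we use the following theorem [16]. *Any $k$ points in $\mathbb R^p$ can be ordered so that the indicator of every halfspace changes value at most $\kappa=C_pk^{1-1/p}$ times along the order.* For $p=1$, this is just sorting.

Order the calls in this way. The last assignment that a program executes is determined by the outcomes of its tests. So the order splits into at most $s\kappa+1$ intervals, on each of which the program evaluates a single affine expression.

Put $L=\lceil\log_2k\rceil+1$. Each position lies in $L$ dyadic intervals, and each interval is a disjoint union of at most $2L$ dyadic intervals. Define vectors with one block in $\mathbb R^{p+1}$ for each dyadic interval $I$:

- Block $I$ of $\phi_i$ is $(x_i,1)/\sqrt{2L}$ if $i\in I$, and zero otherwise.
- Block $I$ of $w_f$ is $\sqrt{2L}\,(\theta,\theta_0)$ if $I$ occurs in the decomposition for $f$ with expression $(\theta,\theta_0)$, and zero otherwise.

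Then $\langle w_f,\phi_i\rangle=f(x_i)$, $\|\phi_i\|_2\le1$, and $\|w_f\|_2^2\le4L^2(s\kappa+1)$.

For single-feature tests, sort the calls separately by each feature and use products of dyadic intervals of ranks. Each call lies in $L^p$ such products. Each of the at most $s+1$ leaves is a box, hence a disjoint union of at most $(2L)^p$ products. The same construction gives $\gamma_2(M)^2\le2L^p(s+1)(2L)^p$. ∎

### A.6 Proof of Theorem 3

After erasing constants and redundant skips, there are $2^{O(s)}$ program texts. On the benchmark, each test selects one of at most $(k+1)^{p+1}$ subsets, by Sauer's lemma. The assigned expressions have an $\epsilon/2$-net of size at most $(6/\epsilon)^{p+1}$ in the norm $\|\theta\|_2+|\theta_0|$.

So there is a subset $\mathcal F\subset\mathrm{Imp}_s$ with $\log|\mathcal F|\le Csp\log(2k/\epsilon)$ that approximates every program within $\epsilon/2$ on every call. Apply the upper bound of Theorem 1 to $\mathcal F$ with accuracy $\epsilon/2$, using the exact factorization of Lemma 2. The argument for trees with single-feature tests is identical. ∎

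### A.7 Proof of Theorem 4

Put $q=p-1$ and $J=\max\{1,\lfloor s/(2p)\rfloor\}$. Then $s/(4p)\le J\le k/(2p)$. Let $n\ge1$ be the largest integer with $n^p\le k/(2p)$ and $Jn^q\le k/(2p)$. One of these conditions fails for $2n$, so
$$J^2n^q\ge c_p\,s\min\{k,\ sk^{1-1/p}\}.$$

*The benchmark.* Take the integer points $(u,v)$ with $u\in\{0,\dots,n-1\}^q$ and $0\le v<pn\lceil J/n\rceil$. There are at most $pn^p+pJn^q\le k$ of them. Pad the list with arbitrary inputs. Rescaling into the unit ball preserves linear tests, so we keep integer coordinates.

Split the range of $v$ into *bands* of height $pn$. Assign each $j\in[J]$ to a band, with at most $n$ indices per band.

*The hidden vectors.* Independently for each $j$, draw a uniform sign $\sigma_j$ and a function $\ell_j(u)=\langle\alpha_j,u\rangle+\beta_j$. Here $\alpha_j$ is uniform on $[0,1)^q$, and $\beta_j$ is uniform on $[v_j,v_j+n)$, where $v_j$ is the bottom of the band of $j$. Put $\psi_l=(-1)^l\binom ql2^{-q}$ and
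$$H_j=\sigma_j\,n^{-q}\sum_u\sum_{l=0}^q\psi_l\ e_{(u,\ \lfloor\ell_j(u)\rfloor+l)} .$$
The support of $H_j$ lies in its band, because $\lfloor\ell_j(u)\rfloor+l-v_j\le q(n-1)+(n-1)+q=pn-1$. Also $\|H_j\|_1=1$ and $\mathbb EH_j=0$.

*A good program.* Let slab $j$ be the set of grid points with $v=\lfloor\ell_j(u)\rfloor$, that is, $\ell_j(u)-1<v\le\ell_j(u)$. Let $f$ execute "if the input is in slab $j$, then $o=\sigma_j$" for $j=1,\dots,J$ in turn. This uses $2J$ conditionals, and $2J\le s$ when $J\ge2$. When $J=1$, use only the test $v\le\ell_1(u)$, which gives the same values on the support of $H_1$. In both cases $f\in\mathrm{Imp}_s$.

Average over the signs first. A point then contributes to $\langle H_j,f(X)\rangle$ only if $j$ is the last slab containing it, and in that case it contributes $n^{-q}2^{-q}$. A fixed point lies in any other given slab of the same band with probability at most $1/n$, and these events are independent. Therefore
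$$\mathbb E\langle H_j,f(X)\rangle\ge2^{-q}(1-1/n)^{n-1}\ge2^{-q}/e=:b ,$$
where the middle factor is 1 if $n=1$. The assumption on $\epsilon$ gives $b\ge5\epsilon$.

*Each run reveals little.* We claim that for every array $A$,
$$\mathbb E\langle H_j,A\rangle^2\le p\,\pi^q\,n^{-q}\,\|A\|^2. \tag{4}$$
Translate so that $v_j=0$. Define $g_u(z)=A(u,\lfloor z\rfloor)$ for $z\in[0,pn)$, and $g_u(z)=0$ otherwise. Let $h_u(z)=\sum_l\psi_lg_u(z+l)$. Then
$$\langle H_j,A\rangle=\sigma_jn^{-q}\sum_uh_u(\langle\alpha_j,u\rangle+\beta_j),\qquad \hat h_u(\zeta)=\Big(\frac{1-e^{2\pi i\zeta}}2\Big)^q\hat g_u(\zeta).$$
Extend the integral over $\beta_j$ to all of $\mathbb R$ and apply Plancherel's theorem:
$$\mathbb E\langle H_j,A\rangle^2\le n^{-2q-1}\int_{\mathbb R}\sin^{2q}(\pi\zeta)\int_{[0,1]^q}\Big|\sum_u\hat g_u(\zeta)e^{2\pi i\zeta\langle\alpha,u\rangle}\Big|^2d\alpha\,d\zeta .$$

In the inner integral, substitute $\alpha'=|\zeta|\alpha$ and enlarge the domain to $[0,\lceil|\zeta|\rceil]^q$. The exponentials are orthogonal on this domain, so the inner integral is at most
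$$\big(\lceil|\zeta|\rceil/|\zeta|\big)^q\sum_u|\hat g_u(\zeta)|^2 .$$
For all $\zeta\ne0$ we have $\sin^2(\pi\zeta)\lceil|\zeta|\rceil/|\zeta|\le\pi$. A second use of Plancherel's theorem gives
$$\mathbb E\langle H_j,A\rangle^2\le\pi^qn^{-2q-1}\sum_u\int g_u^2\ \le\ \pi^qn^{-2q-1}\cdot n^q\cdot pn\,\|A\|^2 ,$$
which is (4).

Lemma 3 now gives $\mathsf S_X(\mathrm{Imp}_s,\epsilon)\ge c_pJ^2n^q/\epsilon^2$. ∎

### A.8 Proof of Theorem 5

The hard reward is minus the distance to a hidden linear program. Suppose the calls contain $J$ disjoint blocks, and write $A^{(j)}$ for the part of an array in block $j$. Let $L_j$ be a linear map from $\mathbb R^d$ to arrays on block $j$, with
$$\tfrac12\|u\|_2\le\|L_ju\|\le\|u\|_2 .$$
Fix $\rho\le1$ and put $a=\rho/\sqrt d$. Draw all coordinates of $\theta_1,\dots,\theta_J\in\mathbb R^d$ independently from the density $a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$. Then $\|\theta_j\|_2\le\rho$, and the following function is a reward:
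$$r_\theta(A)=-\frac1J\sum_j\|A^{(j)}-L_j\theta_j\| .$$

**Claim.** *If $\hat A$ is computed from $T\le d^2J^2/\rho^2$ runs, then $\mathbb E\,r_\theta(\hat A)\le-\rho/88$.*

To prove this, condition on the learner's randomness and fix $j$. Let $\hat\theta_j$ minimize $\|\hat A^{(j)}-L_ju\|$ over $u\in[-a,a]^d$. The joint density $\varrho(\theta,y_1,\dots,y_T)$ is Lipschitz in $\theta$ and vanishes on the boundary of the cube. Integration by parts gives
$$\mathbb E\langle\hat\theta_j-\theta_j,\ \nabla_{\theta_j}\log\varrho\rangle=d .$$

The score $\nabla_{\theta_j}\log\varrho$ equals the score of the prior plus $\sum_t\xi_t\nabla_{\theta_j}r_\theta(A_t)$. These terms are orthogonal in $L^2$. The prior score has second moment $d\pi^2/a^2=\pi^2d^2/\rho^2$. Each $\nabla_{\theta_j}r_\theta(A_t)$ exists almost surely and has norm at most $1/J$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\theta_j-\theta_j\|_2^2\ge\frac{d^2}{\pi^2d^2/\rho^2+T/J^2}\ge\frac{\rho^2}{11}.$$
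The cube has diameter $2\rho$, so $\mathbb E\|\hat\theta_j-\theta_j\|_2\ge\rho/22$. Finally,
$$\|\hat\theta_j-\theta_j\|_2\le2\|L_j(\hat\theta_j-\theta_j)\|\le4\|\hat A^{(j)}-L_j\theta_j\| .$$
Averaging over $j$ proves the claim.

Now set $J_0=\lfloor(100\epsilon)^{-2}\rfloor$ and $\rho=J_0^{-1/2}$, so that $\rho/88>\epsilon$. Each construction below places at most $J_0$ vectors $\theta_j$ in disjoint entries of a matrix $W^*$. Hence $\|W^*\|_F\le1$, and $W^*$ earns reward 0.

*Case $k\ge J_0$.* Take $J=J_0$. We use two constructions, and in both the reward ignores any unused calls.

- Let block $j$ be one call with input $e_j$, and let $\theta_j$ be column $j$ of $W^*$. Here $d=m$, so more than $m^2J_0^3$ runs are needed.
- Let $d=\lfloor\log_5(k/J_0)\rfloor$, and suppose $d\ge1$. Take $p=J_0d$, and let the first row of $W^*$ be $(\theta_1,\dots,\theta_{J_0})$. The inputs of block $j$ form a $1/2$-net of the unit sphere in the $j$th group of $d$ coordinates. Such a net needs at most $5^d$ points and gives the required bounds on $L_j$. So more than $d^2J_0^3$ runs are needed.

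Since $\log(1+k\epsilon^2)\le C(d+1)$ for the second value of $d$, the larger of the two bounds is at least $c(m+\log(1+k\epsilon^2))^2/\epsilon^6$.

*Case $k<J_0$.* Take $B=\lfloor J_0/k\rfloor$ independent copies of the first construction, each with $J=k$, on disjoint sets of features. Let the runs cycle through the copies.

If $T\le Bm^2k^2J_0$, each run is preceded by at most $m^2k^2/\rho^2$ runs of its own copy. The other copies are independent of this one and can be treated as part of the learner's randomness. So the claim applies to every run, and more than $Bm^2k^2J_0\ge ckm^2/\epsilon^4$ runs are needed. In this case $\log(1+k\epsilon^2)\le1\le m$, which completes the proof. ∎

### A.9 Proof of Theorem 6

Take $48s$ equally spaced inputs and group them into $n=16s$ consecutive triples. Put
$$\Delta_j(A)=(2a_{3j-1}-a_{3j-2}-a_{3j})/4,\qquad \ell_Z(A)=\frac1n\sum_{j\notin Z}\Delta_j(A).$$
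Below, $Z$ and $S$ range over the $s$-element subsets of $[n]$. Define the rewards
$$r_0=\min_Z\ell_Z,\qquad r_S=\min_{Z:\,|Z\cap S|\le s/2}\ell_Z .$$

Each test changes its outcome at most once along the line. So any $f\in\mathrm{Imp}_s$ is affine on all but at most $s$ triples, and $\Delta_j(f(X))=0$ wherever it is affine. Hence $r_0(f(X))\le0$.

Given $S$, let $f_S$ be the step function that starts at $-1$ and changes sign once inside each triple of $S$, using the patterns $(-1,1,1)$ and $(1,1,-1)$ alternately. Then $f_S\in\mathrm{Imp}_s$, and $\Delta_j(f_S(X))=\frac12\mathbf 1[j\in S]$. Therefore $r_S(f_S(X))\ge s/(4n)=1/64$.

Draw $S$ uniformly. For a fixed array $A$, choose a set $Z$ that attains $r_0(A)$. Then $r_S(A)=r_0(A)$ unless $|Z\cap S|>s/2$. By a union bound over the subsets of $Z$, this event has probability at most $2^s(s/n)^{s/2}=2^{-s}$.

Fix the randomness of the procedure and run it against $r_0$. With probability at least $1-(T+1)2^{-s}$ over $S$, the rewards $r_S$ and $r_0$ agree on all $T$ queries and on the output. In that event the procedure returns the same program against $r_S$, and this program has reward at most 0. Averaging over the randomness of the procedure, some $S$ has the stated property. ∎
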